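\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The least polynomial order needed to replace a non-affine random coefficient in a parameterized elliptic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Galerkin finite element method commonly handles a transcendental diffusion coefficient by replacing it with a polynomial in the $N$ parameters, whose order grows as the tolerance $\eps$ decreases. In the cost bounds of Dexter, Webster and Zhang, this step raises the number of coupled blocks from $\log^N(1/\eps)$ to $\log^{3N}(1/\eps)$. We determine how low the order can be when the replacement may oscillate in space, its ellipticity bounds must not depend on $\eps$, and the solution is approximated in $L^2(D)$, uniformly over a cube of parameters. For every uniformly elliptic scalar coefficient that is entire in the parameters, order two suffices if the spatial dimension is $d\ge2$ or if $N\le2$, and order four always suffices. Both values are optimal. Order one fails for every such coefficient that is not already at most quadratic, and order three fails for a transcendental example whenever $d=1$ and $N\ge3$. In the energy norm, by contrast, no uniformly bounded replacement lowers the worst-case exponent $3N$ for uniformly distributed parameters. For piecewise linear elements, the oscillations can instead be stored in auxiliary unknowns. This restores energy accuracy with exponent $2N$, not counting the setup.
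\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic Galerkin (SG) methods approximate the solution of a partial differential equation (PDE) with random coefficients by polynomials in the random parameters. Their cost depends strongly on how the parameters enter the equation. An affine coefficient produces a block-sparse linear system \cite{EU}. A general coefficient produces a block-dense one, which at order $p$ involves the expansion of the coefficient up to order $2p$ \cite{MK}.

Dexter, Webster and Zhang \cite{DWZ} quantified this difference for the diffusion equation with $N$ parameters. At tolerance $\eps$, they bound the number of finite element blocks in one matrix-vector product by $O(\log^N(1/\eps))$ for a polynomial coefficient of fixed order, and by $O(\log^{3N}(1/\eps))$ for a transcendental coefficient \cite[Theorems 4.9 and 4.10]{DWZ}. The whole gap comes from one step. The coefficient is replaced by its orthogonal expansion of order $r$ proportional to $\log(1/\eps)$ \cite[Lemma 4.8]{DWZ}, and $r$ must also be large enough to keep the truncation positive \cite[Remark 3.3]{DWZ}.

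This paper asks how far that step can be improved. The replacement has to produce nearly the same solution, but it need not be close to the coefficient. We therefore allow any polynomial in the parameters, with arbitrary spatial dependence. We require ellipticity bounds that are independent of $\eps$, because these bounds control both the SG convergence rate and the conditioning. We measure the error in $L^2(D)$, uniformly over a cube of parameters. For the class of uniformly elliptic coefficients that are entire in the parameters, Theorem \ref{thm:main} gives the least order that always suffices:
\[
2\quad\text{if } d\ge2 \text{ or } N\le2,\qquad\qquad 4\quad\text{if } d=1 \text{ and } N\ge3 .
\]
Here $d$ is the spatial dimension. In particular, for $d\ge2$, every transcendental problem in this class is a limit of uniformly elliptic quadratic problems, however many parameters it has. None is a limit of uniformly elliptic affine problems.

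The replacements oscillate on ever finer scales, so this theorem alone does not reduce the operation count. We complement it with two cost bounds in the energy norm, for uniformly distributed parameters. The first shows that no uniformly bounded replacement of the coefficient improves the worst-case exponent $3N$. The second shows that, for piecewise linear elements, a discrete version of our construction with auxiliary unknowns has exponent $2N$, setup excluded.

Earlier treatments of non-affine coefficients take other routes. The adaptive method of \cite{BEV} and the tensor method of \cite{DKLM} approximate the coefficient itself. Short expansions are used in \cite{BLY}, but as preconditioners. The closest result in purpose is that of Ullmann, Elman and Ernst \cite{UEE}, who obtain affine parameter dependence for the exponential of an affine field by passing to a convection-diffusion equation. Constantine, Gleich and Iaccarino \cite{CGI} avoid the expansion by factoring the SG matrix through a quadrature rule. We are not aware of an earlier bound on the order that is independent of $\eps$ and applies to general holomorphic coefficients.

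Our tools come from homogenization \cite{All,Tar}. We use the coated spheres of Hashin and Shtrikman \cite{HS}, whose many-layer limit is the assemblage of Schulgasser \cite{Sch}. The obstruction to order one is the analytic property of effective conductivities used by Bergman \cite{Ber} and by Golden and Papanicolaou \cite{GP}. Realization results in that literature concern the effective conductivity as a function of the conductivities of the phases; see \cite{Mil,Mil2}. Here all phases are driven by the same $N$ parameters, and we ask how simple that dependence can be.

The main difficulty is to keep the ellipticity ratio bounded as $\eps\to0$. We do this with exact identities. A positive analytic function is shown to be the trace of a Newtonian potential of a positive measure in a space of higher dimension. In $\R^4$, such a potential is a mixture of reciprocals of quadratics, which is what a layered material computes. Two further steps handle an arbitrary number of parameters.

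In \S\ref{sec:prob} we state the problem and the main theorem. The integral representations are derived in \S\ref{sec:rep} and turned into coefficients in \S\ref{sec:constr}. The lower bounds on the order are proved in \S\ref{sec:lower}, and the cost bounds in \S\ref{sec:cost}.

\section{Problem setting}\label{sec:prob}

Let $D\subset\R^d$, $d=1,2,3$, be a bounded Lipschitz domain, and let $\Gamma=[-1,1]^N$. For $f\in L^2(D)$ and $y\in\Gamma$, let $u(y)\in H^1_0(D)$ solve
\begin{equation}\label{eq:pde}
-\nabla\cdot\big(a(x,y)\nabla u(x,y)\big)=f(x),\qquad x\in D .
\end{equation}
We make the same two assumptions on the scalar coefficient $a$ as \cite{DWZ}.
\begin{itemize}
\item[(A1)] $0<a_{\min}\le a(x,y)\le a_{\max}<\infty$ for almost all $x$ and all $y\in\Gamma$.
\item[(A2)] The map $y\mapsto a(\cdot,y)$ extends to a holomorphic map $\C^N\to L^\infty(D)$.
\end{itemize}
Let $\cP_r$ denote the real polynomials in $y$ of total degree at most $r$, and let $M_r=\dim\cP_r$. A coefficient $b$ has \emph{order $r$} if it belongs to $L^\infty(D)\otimes\cP_r$. We write $u^b$ for the solution of \eqref{eq:pde} with $b$ in place of $a$, and set $\|v\|_{H^1_0}=\|\nabla v\|_{L^2}$. For coefficients $b,b'\ge\alpha>0$, the standard perturbation estimate
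\begin{equation}\label{eq:pert}
\|u^b-u^{b'}\|_{H^1_0}\le\alpha^{-2}\|f\|_{H^{-1}}\|b-b'\|_{L^\infty(D)}
\end{equation}
holds, as does its finite element counterpart.

\begin{defn}\label{def:sur}
The coefficient $a$ has \emph{surrogates of order $r$} if there are constants $0<\alpha\le\beta<\infty$ and coefficients $b_n$ of order $r$, with $\alpha\le b_n\le\beta$ on $D\times\Gamma$, such that
\[
\lim_{n\to\infty}\ \sup_{y\in\Gamma}\|u^{b_n}(y)-u(y)\|_{L^2(D)}=0\qquad\text{for every } f\in L^2(D).
\]
The least such $r$ is denoted by $r_*(a)$.
\end{defn}

\begin{thm}\label{thm:main}
Let $a$ satisfy {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] If $d\ge2$ or $N\le2$, then $r_*(a)\le2$. In all cases $r_*(a)\le4$.
\item[\rm(ii)] If $a$ is not a polynomial of degree at most two in $y$, then $r_*(a)\ge2$.
\item[\rm(iii)] If $d=1$, $N\ge3$ and $a(x,y)=\exp(\lambda|y|^2)$ with $\lambda$ sufficiently large, then $r_*(a)=4$.
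\end{itemize}
\end{thm}

\begin{rem}[Choice of norm]\label{rem:norm}
Polynomials of order $r$ with values in $[\alpha,\beta]$ are uniformly Lipschitz on $\Gamma$. By \eqref{eq:pert}, so are the maps $y\mapsto u^{b_n}(y)\in H^1_0(D)$. Definition \ref{def:sur} is therefore unchanged if we ask only for convergence in $L^2(D\times\Gamma)$. Conversely, for $d\le3$ the solutions are uniformly H\"older continuous on $\overline D$ \cite[Chapter 8]{GT}, so the convergence is uniform on $\overline D\times\Gamma$. This covers the maximum error of the mean, which is the quantity measured in the experiments of \cite{DWZ}.
\end{rem}

\section{Representations by reciprocals of polynomials}\label{sec:rep}

A family $\cF$ of real functions on $\Gamma$ is \emph{admissible} if there are $c,C,\delta>0$ such that every $g\in\cF$ satisfies $g\ge c$ on $\Gamma$ and extends holomorphically, with $|g|\le C$, to the complex $\delta$-neighborhood of $\Gamma$. The reciprocals of an admissible family are again admissible, with a smaller $\delta$.

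Let $\cQ_r$ be the set of polynomials in $\cP_r$ that are positive on $\Gamma$. On a compact subset of $\cQ_r$, all values lie in one interval $[\alpha,\beta]\subset(0,\infty)$, so such a subset is admissible. We write $\av{\,\cdot\,}_\pi$ for the average with respect to a probability measure $\pi$.

Suppose that $\cQ\subset\cQ_r$ is \emph{scale invariant}, that is, closed under multiplication by positive constants. An admissible family $\cF$ is \emph{represented by $\cQ$} if there is a compact set $\cQ'\subset\cQ$ such that every $g\in\cF$ has the form
\[
g=\av{1/q}_\pi=\int_{\cQ'}\frac{d\pi(q)}{q}\qquad\text{on }\Gamma
\]
for a probability measure $\pi$ on $\cQ'$. We use two observations repeatedly.
\begin{itemize}
\item For fixed $\cQ'$, the functions $\av{1/q}_\pi$ form a compact convex subset of $C(\Gamma)$. Hence averages of members of a represented family are represented as well.
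\item It is enough to find finite positive measures on a fixed compact set. Their masses then lie between two positive constants, by admissibility, and can be absorbed into $q$.
\end{itemize}

\subsection{Newtonian potentials}

\begin{lem}\label{lem:pot}
Let $\cF$ be admissible and let $k\ge N$ be an integer. Identify $\Gamma$ with $\Gamma\times\{0\}\subset\R^{k+2}$. There is a compact set $\Xi\subset\R^{k+2}\setminus\Gamma$ such that every $g\in\cF$ can be written as
\[
g(y)=\int_\Xi|y-\xi|^{-k}\,d\mu(\xi),\qquad y\in\Gamma,
\]
with a finite positive measure $\mu$.
\end{lem}

\begin{proof}
Write the points of $\R^{k+2}$ as $(y,\eta)$ with $y\in\R^N$. Cauchy's estimates give $|\Delta^jg|\le C(2j)!\,K^j$ on a complex neighborhood of $\Gamma$, where $C$, $K$ and the neighborhood do not depend on $g$. Hence
\[
U(y,\eta)=\sum_{j\ge0}\frac{(-1)^j\eta_1^{2j}}{(2j)!}\,\Delta^jg(y)
\]
is real, harmonic and uniformly bounded on a fixed neighborhood of $\Gamma$ in $\R^{k+2}$. Moreover $U=g$ on $\Gamma$. By the interior gradient estimate, there are a bounded open set $O\supset\Gamma$ and constants $0<c_1<c_2$, all independent of $g$, such that $U$ is harmonic near $\overline O$ and $c_1\le U\le c_2$ on $\overline O$.

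The Newtonian kernel of $\R^{k+2}$ is $|\xi|^{-k}$. The function
\[
V(\xi)=\gamma\int_\Gamma|\xi-t|^{-k}\,dt
\]
is therefore superharmonic, is harmonic off $\Gamma$, and vanishes at infinity. Since $k\ge N$, it equals $+\infty$ on $\Gamma$. Choose $\gamma>0$ so small that $V<c_1$ on $\partial O$, and put
\[
W=\min\{U,V\}\ \text{ in } O,\qquad W=V\ \text{ outside } O .
\]
We have $W=V$ near $\partial O$. Thus $W$ is positive and superharmonic on $\R^{k+2}$, and it vanishes at infinity.

By the Riesz decomposition theorem \cite[Chapter 4]{AG}, $W$ is the Newtonian potential of a positive Radon measure $\mu$, which vanishes on every open set where $W$ is harmonic. The set $O'=O\cap\{V>c_2\}$ is open by lower semicontinuity, contains $\Gamma$, and does not depend on $g$. We have $W=U$ on $O'$, and $W=V$ is harmonic outside $\overline O$. So $\mu$ is supported in $\Xi=\overline O\setminus O'$, and $W=g$ on $\Gamma$.
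\end{proof}

\begin{cor}\label{cor:rep}
\begin{itemize}
\item[\rm(a)] If $N\le2$, every admissible family is represented by $\cQ_2$.
\item[\rm(b)] For every $N$, every admissible family is represented by $\cQ_4$.
\item[\rm(c)] For every $N$, the averages of the functions $\psi(\ell(y))$ are represented by $\cQ_2$, if $\ell:\Gamma\to[-1,1]$ ranges over affine maps and $\psi$ over an admissible family on $[-1,1]$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), take $k=2$ in Lemma \ref{lem:pot}. For (c), apply (a) to $\psi$ and compose the resulting quadratics with $\ell$.

For (b), take $k=N$. The values $|y-\xi|^2$, for $y\in\Gamma$ and $\xi\in\Xi$, lie in a compact interval $I\subset(0,\infty)$. Apply (a) on $I$ to the single function $s^{-k/2}$. This gives $s^{-k/2}=\av{1/q(s)}_\pi$, with quadratics $q$ that are uniformly positive and bounded on $I$. Each $q(|y-\xi|^2)$ is a quartic in $y$. Substituting into Lemma \ref{lem:pot} proves (b).
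\end{proof}

\subsection{Prescribing the arithmetic mean}

For $d\ge2$, the conductivity of the composites used below depends on both the harmonic and the arithmetic mean of their phases. We need to control both.

The $r$-th powers of affine functions span $\cP_r$. Fix a basis $\ell_i^r$ with $|\ell_i|\le1$ on $\Gamma$, and let
\[
\cR_r=\big\{1\pm\tfrac12\ell_i^r:\ 1\le i\le M_r\big\}.
\]
These polynomials take values in $[\frac12,\frac32]$. The constant $1$ is an interior point of their convex hull in $\cP_r$.

\begin{lem}\label{lem:moment}
Let $\cQ$ be scale invariant, with $\cR_r\subset\cQ\subset\cQ_r$. Let $\cF$ be a family of functions such that
\[
\{g-t/R:\ g\in\cF,\ t\in[0,1],\ R\in\cR_r\}
\]
is admissible and represented by $\cQ$. Then there is a compact set $\cQ''\subset\cQ$ such that, for every $g\in\cF$, some probability measure $\pi$ on $\cQ''$ satisfies
\[
\av{q}_\pi=1,\qquad\av{1/q}_\pi=g .
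\]
\end{lem}

\begin{proof}
Let $\theta\in(0,1)$. For $g\in\cF$ and $R\in\cR_r$, choose a probability measure $\mu$ on the fixed compact set $\cQ'$ with $\av{1/q}_\mu=g-(1-\theta)^2/R$. Define $\pi_R$ by giving mass $1-\theta$ to the polynomial $R/(1-\theta)$, and mass $\theta$ to the image of $\mu$ under $q\mapsto\theta q$. Then
\[
\av{1/q}_{\pi_R}=\frac{(1-\theta)^2}{R}+\av{1/q}_\mu=g,\qquad \av{q}_{\pi_R}=R+\theta^2\av{q}_\mu .
\]
The polynomials $\av{q}_\mu$ are bounded independently of $g$ and $\theta$. For one sufficiently small $\theta$, the convex hull of the points $\av{q}_{\pi_R}$, $R\in\cR_r$, therefore still contains $1$. The corresponding convex combination of the measures $\pi_R$ has both properties. It is supported in $\cQ''=\theta\cQ'\cup(1-\theta)^{-1}\cR_r$.
\end{proof}

The next lemma verifies the hypothesis of Lemma \ref{lem:moment}, with $r=2$, for the functions that will be needed.

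\begin{lem}\label{lem:ridge}
Let $d\ge2$, let $k\ge N$ be even, and let $\Xi\subset\R^{k+2}\setminus\Gamma$ be compact. Put
\[
\cS=\{|y-\xi|^k:\xi\in\Xi\}\cup\cR_k .
\]
For sufficiently large $\lambda$, the functions
\begin{equation}\label{eq:fam}
(d-1)\lambda^2P^2-(d-2)\lambda P-t/R,\qquad P\in\cS,\ t\in[0,1],\ R\in\cR_2,
\end{equation}
form an admissible family that is represented by $\cQ_2$.
\end{lem}

\begin{proof}
Call a polynomial function of a single affine function of $y$ a \emph{ridge polynomial}. It can be written as $\varphi(\ell(y))$ with $\ell(\Gamma)=[-1,1]$. Then $\varphi$ has the same degree and the same range as the ridge polynomial. We claim that there are $c,C>0$ such that, for all $P\in\cS$:
\begin{itemize}
\item $P$ is an average of ridge polynomials of order $k$ with values in $[0,C]$;
\item $P^2-c$ is an average of ridge polynomials of order $2k$ with values in $[0,C]$.
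\end{itemize}
For $P\in\cR_k$ this holds with any $c\le\frac14$.

For $P=|z|^k$ with $z=y-\xi$, we use Hilbert's identity \cite{Rez}. By rotation invariance, for even $j$,
\[
|z|^j=\gamma_j\int(\omega\cdot z)^j\,d\omega ,
\]
where $d\omega$ is the uniform probability measure on the unit sphere of $\R^{k+2}$ and $\gamma_j>0$. The case $j=k$ gives the first claim.

Choose $0<\rho\le L$ such that $\rho\le|z|\le L$ for all $y\in\Gamma$ and $\xi\in\Xi$. Since $\Gamma$ is convex, for each $\xi$ there is a unit vector $e$ with $e\cdot z\ge\rho$ for all $y\in\Gamma$. On the cap $\Sigma=\{\omega:|\omega-e|\le\rho/(2L)\}$ we then have $\omega\cdot z\ge\rho/2$. Hence
\[
P^2-\gamma_{2k}(\rho/2)^{2k}|\Sigma|=\gamma_{2k}\int\Big[(\omega\cdot z)^{2k}-(\rho/2)^{2k}\mathbf 1_\Sigma(\omega)\Big]d\omega .
\]
The integrand is nonnegative on $\Gamma$, and the measure $|\Sigma|$ does not depend on $\xi$. This proves the second claim with $c=\min\{\frac14,\gamma_{2k}(\rho/2)^{2k}|\Sigma|\}$.

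Now put $K=(d-1)\lambda^2$ and split \eqref{eq:fam} as
\[
K\Big(P^2-\frac{2c}3\Big)+\Big(\frac{Kc}3-(d-2)\lambda P\Big)+\Big(\frac{Kc}3-\frac tR\Big).
\]
Fix $\lambda$ so large that $Kc/3\ge(d-2)\lambda C+3$. Each of the three terms is then an average of functions $\psi(\ell(y))$, with $\psi\ge1$ in one admissible family on $[-1,1]$. The sum is the average of the three tripled terms, so Corollary \ref{cor:rep}(c) applies.
\end{proof}

\section{Construction of the surrogates}\label{sec:constr}

\subsection{Closure under homogenization}

Fix $0<\alpha\le\beta$. Let $\mathfrak M$ be the set of measurable symmetric matrix fields $A$ on $D$ with $\alpha I\le A\le\beta I$. A scalar coefficient $b$ is identified with $bI$. A sequence in $\mathfrak M$ \emph{H-converges} if, for every $f\in H^{-1}(D)$, the solutions of the Dirichlet problem converge weakly in $H^1_0(D)$ to the solution for the limit. Because the solutions are bounded in $H^1_0(D)$, this is equivalent to convergence in $L^2(D)$ for every $f\in L^2(D)$.

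We use the following classical facts. For (F1)--(F4) see \cite[Chapter 1]{All}. For (F5) see \cite{HS}, \cite[Chapter 7]{Mil} and \cite[Chapter 25]{Tar}.
\begin{itemize}
\item[(F1)] H-convergence makes $\mathfrak M$ a compact metrizable space.
\item[(F2)] If two H-convergent sequences agree on an open set, their limits agree there.
\item[(F3)] Convergence almost everywhere implies H-convergence.
\item[(F4)] For $d=1$, H-convergence is weak-$*$ convergence of the reciprocals in $L^\infty(D)$.
\item[(F5)] Let $d\ge2$ and $\tau\in(0,1)$. There are disjoint open sets $E_n,E_n'$ that cover $D$ up to a null set, such that for \emph{all} constants $s,\sigma\in[\alpha,\beta]$ the coefficients $s\mathbf 1_{E_n}+\sigma\mathbf 1_{E_n'}$ H-converge to
\begin{equation}\label{eq:HS}
H_\tau(s,\sigma)=\frac{\big(d-(d-1)\tau\big)s+(d-1)\tau\sigma}{\tau s/\sigma+d-\tau}.
\end{equation}
\end{itemize}
In (F5), $D$ is packed with balls of radius at most $1/n$. The set $E_n$ consists of their concentric cores, and $E_n'$ of their coatings, which have volume fraction $\tau$. It is essential for us that these sets do not depend on $s$ and $\sigma$.

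Regard a parameterized coefficient as a point of the product space $\mathfrak M^\Gamma$. Let $\cG_r(\alpha,\beta)$ be the closure in this space of the scalar coefficients of order $r$ with values in $[\alpha,\beta]$. A function of $y$ alone is viewed as a coefficient that is constant in $x$. The sets $\cG_r(\alpha,\beta)$ grow with the interval $[\alpha,\beta]$, and $\lambda\cG_r(\alpha,\beta)=\cG_r(\lambda\alpha,\lambda\beta)$ for $\lambda>0$.

\begin{lem}\label{lem:closure}
\begin{itemize}
\item[\rm(a)] Let $D_1,\dots,D_J$ be disjoint open sets that cover $D$ up to a null set. If $A_1,\dots,A_J\in\cG_r(\alpha,\beta)$, then $\sum_j\mathbf 1_{D_j}A_j\in\cG_r(\alpha,\beta)$.
\item[\rm(b)] If $a\in\cG_r(\alpha,\beta)$ satisfies {\rm(A2)}, then $a$ has surrogates of order $r$.
\end{itemize}
\end{lem}

\begin{proof}
By (F1) and (F2), the gluing map in (a) is continuous from $\mathfrak M^J$ to $\mathfrak M$. Applied for each $y$, it is continuous for the product topologies. It preserves coefficients of order $r$, and hence their closure.

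For (b), let $\Gamma'\subset\Gamma$ be countable and dense. The space $\mathfrak M^{\Gamma'}$ is metrizable. So there is a sequence $b_n$ of order $r$, with values in $[\alpha,\beta]$, that H-converges to $a$ at each $y\in\Gamma'$. Thus $u^{b_n}(y)\to u(y)$ in $L^2(D)$ on $\Gamma'$. By \eqref{eq:pert}, the functions $u^{b_n}$ and $u$ are uniformly Lipschitz in $y$, so the convergence is uniform on $\Gamma$.
\end{proof}

\subsection{Spheres with many coatings}

The next lemma is a parameterized form of the many-layer limit of coated spheres; compare \cite{Sch} and \cite[Chapter 25]{Tar}.

\begin{lem}\label{lem:coat}
Let $d\ge2$. Let $\pi$ be a probability measure on a compact subset of $C(\Gamma)$ whose elements $\sigma$ belong to $\cG_2(\alpha,\beta)$. If a positive function $a$ on $\Gamma$ satisfies
\begin{equation}\label{eq:fixed}
(d-1)\av{\sigma}_\pi=a^2\av{1/\sigma}_\pi+(d-2)a ,
\end{equation}
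then $a\in\cG_2(\alpha,\beta)$.
\end{lem}

\begin{proof}
By (F3), the functions of $y$ in $\cG_2(\alpha,\beta)$ are closed under pointwise limits. The positive root of \eqref{eq:fixed} depends continuously on the two averages. We may therefore assume that $\pi$ has finitely many atoms $\sigma_1,\dots,\sigma_J$, with weights $\pi_j>0$.

By Lemma \ref{lem:closure}(a) and (F5), if two functions $s(y)$ and $\sigma(y)$ belong to $\cG_2(\alpha,\beta)$, then so does $H_\tau(s,\sigma)$. By \eqref{eq:HS}, the map $s\mapsto H_\tau(s,\sigma)$ is the M\"obius transformation with matrix
\[
I+\frac\tau d\,X_\sigma,\qquad X_\sigma=\begin{pmatrix}1-d&(d-1)\sigma\\ 1/\sigma&-1\end{pmatrix}.
\]
Fix $t>0$ and an integer $n>dt$. Start from $s=\sigma_1$, and apply the coatings $\sigma_1,\dots,\sigma_J$ cyclically $n$ times, with fractions $\tau_j=dt\pi_j/n$. The resulting function lies in $\cG_2(\alpha,\beta)$. For each $y$, the matrix of the composed transformation satisfies
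\[
\Big[\prod_{j}\Big(I+\frac{t\pi_j}{n}X_{\sigma_j}\Big)\Big]^n\longrightarrow e^{tX}\quad(n\to\infty),\qquad X=\sum_j\pi_jX_{\sigma_j}.
\]
So the ratio of the two components of $e^{tX}(\sigma_1,1)^T$ belongs to $\cG_2(\alpha,\beta)$.

The off-diagonal entries of $X$ are positive. By the Perron--Frobenius theorem, the direction of $e^{tX}(\sigma_1,1)^T$ converges, as $t\to\infty$, to the unique positive eigendirection of $X$. Finally, $(a,1)^T$ is an eigenvector of $X$ exactly when
\[
(1-d)a+(d-1)\av{\sigma}_\pi=a\big(a\av{1/\sigma}_\pi-1\big),
\]
and this is \eqref{eq:fixed}.
\end{proof}

\subsection{The upper bounds on the order}

\begin{prop}\label{prop:adm}
Let $r=2$ if $d\ge2$ or $N\le2$, and let $r=4$ otherwise. Every admissible family $\cF$ is contained in $\cG_r(\alpha,\beta)$ for some $0<\alpha\le\beta<\infty$.
\end{prop}

\begin{proof}
Suppose first that $d=1$. By Corollary \ref{cor:rep}(a) or (b), every $a\in\cF$ satisfies $1/a=\av{1/q}_\pi$, where the polynomials $q\in\cQ_r$ have values in a fixed interval $[\alpha,\beta]$. If $\pi$ has finitely many atoms, arrange them in periodic layers with volume fractions given by $\pi$. By (F4), letting the period tend to zero gives $a\in\cG_r(\alpha,\beta)$. The general case follows by approximating $\pi$ and using (F3).

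Now let $d\ge2$, and fix an even $k\ge N$. We apply Lemma \ref{lem:coat} twice.

\emph{Step 1: reduction to reciprocals of polynomials of order $k$.} After multiplying $\cF$ by a large constant, we may assume that
\[
g_a:=\frac{a^2+(d-2)a}{d-1}\ge3\qquad\text{for all } a\in\cF .
\]
The functions $g_a-t/R$, with $a\in\cF$, $t\in[0,1]$ and $R\in\cR_k$, form an admissible family. Let $\Xi$ be the set that Lemma \ref{lem:pot} provides for this family, and define $\cS$ as in Lemma \ref{lem:ridge}. Then the family is represented by the set $\cQ$ of positive multiples of elements of $\cS$.

Lemma \ref{lem:moment}, with $r=k$, gives for each $a$ a probability measure on a fixed compact set $\cQ''\subset\cQ$ with $\av{q}=1$ and $\av{1/q}=g_a$. For $\sigma=1/q$, these identities read
\[
\av{1/\sigma}=1,\qquad(d-1)\av{\sigma}=a^2+(d-2)a,
\]
so \eqref{eq:fixed} holds. The elements of $\cQ''$ are multiples of elements of $\cS$ by factors in a compact subset of $(0,\infty)$. By Lemma \ref{lem:coat} and scaling, it remains to show that the functions $1/P$, $P\in\cS$, all lie in one set $\cG_2(\alpha,\beta)$.

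\emph{Step 2: reduction to quadratics.} Take $\lambda$ from Lemma \ref{lem:ridge}, and apply Lemma \ref{lem:moment} with $r=2$ and $\cQ=\cQ_2$. For each $P\in\cS$ we obtain a probability measure on a fixed compact set of positive quadratics such that
\[
\av{q}=1,\qquad\av{1/q}=(d-1)\lambda^2P^2-(d-2)\lambda P .
\]
This is \eqref{eq:fixed} with $\sigma=q$ and $a=1/(\lambda P)$. The quadratics have values in one interval $[\alpha,\beta]$, so they belong to $\cG_2(\alpha,\beta)$. Lemma \ref{lem:coat} gives $1/(\lambda P)\in\cG_2(\alpha,\beta)$ for all $P\in\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For a nonempty open set $T\subset D$, put $a_T(y)=|T|^{-1}\int_Ta(x,y)\,dx$. By (A1) and (A2), these functions form one admissible family. By Proposition \ref{prop:adm}, they lie in one set $\cG_r(\alpha,\beta)$.

Let $T$ run over the nonempty intersections of $D$ with the open dyadic cubes of side $2^{-n}$. Then $\sum_T\mathbf 1_Ta_T\in\cG_r(\alpha,\beta)$ by Lemma \ref{lem:closure}(a). For each $y$, these coefficients converge to $a(\cdot,y)$ almost everywhere as $n\to\infty$. So $a\in\cG_r(\alpha,\beta)$ by (F3), and Lemma \ref{lem:closure}(b) completes the proof.
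\end{proof}

\begin{rem}
The proof uses only a bounded holomorphic extension of $a$ to some complex neighborhood of $\Gamma$. Part (i) therefore also covers rational and logarithmic coefficients with this property. The constants $\alpha$ and $\beta$ depend on $d$, $N$, $a_{\min}$, the neighborhood and the bound on the extension. We have not estimated them.
\end{rem}

\section{Lower bounds on the order}\label{sec:lower}

\subsection{Affine surrogates}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Suppose that $a$ has surrogates $b_n$ of order one. We show that $a$ has order two. Fix $y\in\Gamma$ and write $b_n(x,ty)=b_{n,0}(x)+tb_{n,1}(x)$. Then $b_{n,0}-|b_{n,1}|\ge\alpha$.

Work in the complex space $H^1_0(D)$. For $t\in\C$, let $A(t)$ be the operator defined by
\[
\av{A(t)w,v}=\int_Da(x,ty)\nabla w\cdot\nabla\bar v\,dx ,
\]
and define $A_n(t)$ in the same way from $b_n$. For $|t|<1$ we have $\operatorname{Re}\av{A_n(t)w,w}\ge\alpha\|w\|_{H_0^1}^2$. For $\operatorname{Im}t>0$ we have
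\begin{equation}\label{eq:sign}
\operatorname{Im}\frac{\av{A_n(t)w,w}}{t}=\operatorname{Im}\Big(\frac1t\Big)\int_Db_{n,0}|\nabla w|^2\,dx\le-\frac{\alpha\operatorname{Im}t}{|t|^2}\|w\|_{H_0^1}^2 .
\end{equation}
Thus $A_n(t)^{-1}$ is holomorphic and locally bounded, uniformly in $n$, on the connected set $\Omega=\{|t|<1\}\cup\{\operatorname{Im}t>0\}$.

Fix $v\in H^1_0(D)$ and put $w_n(t)=A_n(t)^{-1}A(t)v$. For $t\in(-1,1)$, H-convergence gives $w_n(t)\rightharpoonup v$. By Vitali's theorem the same holds for every $t\in\Omega$. Since $\av{A_n(t)w_n,w_n}=\av{A(t)v,w_n}$, we may pass to the limit in \eqref{eq:sign}. We find that the entire function
\[
\phi(t)=\av{A(t)v,v}=\sum_{j\ge0}c_jt^j,\qquad c_j\in\R,
\]
satisfies $\operatorname{Im}(\phi(t)/t)\le0$ in the upper half-plane. At $t=Le^{i\theta}$, with $0<\theta<\pi$, this says
\[
(c_0/L-c_2L)\sin\theta-\sum_{j\ge3}c_jL^{j-1}\sin\big((j-1)\theta\big)\ge0 .
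\]
Multiply by the nonnegative functions $(j-1)\sin\theta\pm\sin((j-1)\theta)$ and integrate over $(0,\pi)$. The result is
\[
|c_j|L^{j-1}\le(j-1)(c_0/L-c_2L),\qquad j\ge3 .
\]
Letting $L\to\infty$ gives $c_j=0$ for $j\ge3$.

Let $a_j(x,y)$ be the homogeneous part of degree $j$ in the Taylor series of $a$ in $y$. We have shown that $\int_Da_j|\nabla v|^2dx=0$ for all $v$ and all $j\ge3$. Take $v=\zeta e^{imx_1}/m$ with real $\zeta\in C_c^\infty(D)$, and let $m\to\infty$. This gives $\int_Da_j\zeta^2dx=0$ for all such $\zeta$, so $a_j(\cdot,y)=0$ by polarization. Since $y\in\Gamma$ was arbitrary, $a$ has order two.
\end{proof}

\subsection{Cubic surrogates in one space dimension}

The reciprocal of the quartic $(|y|^2-\rho^2)^2+\delta$ concentrates near an arbitrarily small sphere as $\delta\to0$. The next lemma shows that the reciprocal of a cubic in three or more variables cannot do this. Let $B_\rho$ denote the closed ball of radius $\rho$ about the origin of $\R^N$.

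\begin{lem}\label{lem:cubic}
Let $N\ge3$ and $0<\rho\le\frac18$. Every $q\in\cQ_3$ satisfies
\[
\int_{B_\rho}\frac{dy}{q(y)}\le336\,\rho\int_\Gamma\frac{dy}{q(y)} .
\]
\end{lem}

\begin{proof}
We use an elementary inequality that is proved in the Appendix. If a univariate polynomial $\varphi$ of degree at most three is positive on $[-\frac12,\frac12]$, then
\begin{equation}\label{eq:uni}
\max_{|s|\le1/2}\varphi(s)\le7t^{-2}\max\{\varphi(0),\varphi(t)\},\qquad0<t\le\tfrac14 .
\end{equation}
Let $z$ minimize $q$ on $B_\rho$. For a unit vector $\omega$, put $S(\omega)=\max_{|s|\le1/2}q(z+s\omega)$. The segment over which this maximum is taken lies in $\Gamma$.

If $z+t\omega\in B_\rho$ with $t>0$, then $t\le2\rho\le\frac14$ and $q(z+t\omega)\ge q(z)$. So \eqref{eq:uni} gives $q(z+t\omega)\ge t^2S(\omega)/7$. Let $I$ be the integral of $1/S$ over the unit sphere, with respect to surface measure. In polar coordinates about $z$,
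\[
\int_{B_\rho}\frac{dy}q\le7I\int_0^{2\rho}t^{N-3}dt=\frac{7(2\rho)^{N-2}}{N-2}I,\qquad
\int_\Gamma\frac{dy}q\ge I\int_0^{1/2}t^{N-1}dt=\frac{2^{-N}}{N}I .
\]
The ratio is at most $\frac{28N}{N-2}(4\rho)^{N-2}\le336\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Suppose that $a=\exp(\lambda|y|^2)$ has surrogates $b_n$ of order three. By (F4),
\[
\frac1{|D|}\int_D\frac{dx}{b_n(x,y)}\longrightarrow e^{-\lambda|y|^2}\qquad\text{for every } y\in\Gamma,
\]
and the left side is at most $1/\alpha$. Apply Lemma \ref{lem:cubic} with $\rho=10^{-3}$ to each $b_n(x,\cdot)$, integrate in $x$, and pass to the limit by dominated convergence. We obtain
\[
\int_{B_\rho}e^{-\lambda|y|^2}dy\le0.336\int_\Gamma e^{-\lambda|y|^2}dy .
\]
This is false for large $\lambda$, since the ratio of the two integrals tends to one. Hence $r_*(a)\ge4$, and equality follows from part (i).
\end{proof}

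\section{Explicit cost bounds in the energy norm}\label{sec:cost}

In this section the parameters are uniformly distributed. We write $\Psi_\nu$ for the orthonormal Legendre polynomials and $\|\cdot\|_\varrho$ for the mean-square norm over $\Gamma$ with values in $H^1_0(D)$. The SG matrix of order $p$ for a coefficient $b=\sum_\nu b_\nu(x)\Psi_\nu(y)$ is $\sum_\nu G_\nu\otimes A_\nu$. Here $A_\nu$ is the stiffness matrix of $b_\nu$, and $G_\nu$ has the entries $\mathbb E[\Psi_\nu\Psi_\mu\Psi_{\mu'}]$ with $|\mu|,|\mu'|\le p$. Following \cite{DWZ}, we count the blocks in a matrix-vector product by
\[
\mathcal M(p,b)=\sum_{\nu:\ b_\nu\ne0}\operatorname{nnz}(G_\nu),
\]
where $\operatorname{nnz}$ is the number of nonzero entries. If $b$ has fixed order, then $\mathcal M(p,b)=O(M_p)$ by \cite[Theorem 4.1]{DWZ}.

\subsection{Replacing the coefficient alone}

The following example shows that Theorem \ref{thm:main}(i) fails in the energy norm. In that norm, the exponent $3N$ of \cite{DWZ} cannot be lowered by a better choice of the polynomial coefficient.

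\begin{prop}\label{prop:3N}
Let $\eta>0$ and $f\ne0$. There are a coefficient $a$ satisfying {\rm(A1)} and {\rm(A2)}, and a sequence of tolerances $\eps\to0$, with the following property. Fix $\beta>0$. Suppose that $b\le\beta$ is a uniformly elliptic coefficient of finite order with $\|u-u^b\|_\varrho\le\eps$, and that some $v\in H^1_0(D)\otimes\cP_p$ satisfies $\|u-v\|_\varrho\le\eps$. Then, for all sufficiently small $\eps$ in the sequence,
\[
\mathcal M(p,b)\ge c\,\big(\log(1/\eps)\big)^{3N/(1+\eta)},
\]
where $c>0$ does not depend on $\eps$, $b$ or $p$.
\end{prop}

\begin{proof}
Let $w\in H^1_0(D)$ solve $-\Delta w=f$. After rescaling $f$, we may assume $\|w\|_{H^1_0}=1$. Take
\[
a(y)=2+c_0\sum_{\nu\ne0}e^{-|\nu|^{1+\eta}}\Psi_\nu(y),
\]
with $c_0>0$ so small that $1\le a\le3$ on $\Gamma$. Since $|\Psi_\nu(z)|\le(C(1+|z|))^{|\nu|}$ on $\C^N$, the function $a$ is entire, with $\log|a(z)|\le C(\log(2+|z|))^{1+1/\eta}$. The solution is $u=w/a$.

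The function $a$ is not constant, so by Hadamard's factorization theorem, applied on a complex line, it has a zero. Thus $1/a$ has no entire extension, and its Legendre coefficients cannot decay faster than every exponential. Hence there is $C_0>0$ such that, for infinitely many $n$, the mean-square distance from $1/a$ to $\cP_n$ exceeds $e^{-C_0n}$. We take $\eps=e^{-C_0n}$ for these $n$. Projecting $v$ onto $w$ shows that $p>n=C_0^{-1}\log(1/\eps)$.

Next put $q(y)=\int_Db(x,y)|\nabla w|^2dx$. Since $\int_Db\nabla u^b\cdot\nabla w\,dx=\int_Dfw\,dx=1$, we have
\[
\frac qa-1=\int_Db\,\nabla(u-u^b)\cdot\nabla w\,dx .
\]
So the mean-square norm of $q-a$ is at most $3\beta\eps$. Consequently $b_\nu\ne0$ whenever $c_0e^{-|\nu|^{1+\eta}}>3\beta\eps$. For small $\eps$, there is therefore an integer $m\ge c(\log(1/\eps))^{1/(1+\eta)}$ such that $2m\le p$ and $b_\nu\ne0$ for all $|\nu|\le2m$.

A triple product of univariate Legendre polynomials is nonzero exactly when the three degrees have an even sum and satisfy the triangle inequalities. Hence $\mathbb E[\Psi_{i+j}\Psi_{i+l}\Psi_{j+l}]\ne0$ for all multi-indices $i,j,l$. Distinct triples $(i,j,l)$ give distinct entries. Those with $|i|,|j|,|l|\le m$ yield $\mathcal M(p,b)\ge M_m^3\ge(m^N/N!)^3$.
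\end{proof}

\subsection{Storing the oscillations in auxiliary unknowns}

In Proposition \ref{prop:3N}, the oscillations of $u^b$ count as error. They can instead be carried by separate unknowns, which are discarded after the solve.

Let $D$ be polyhedral. Let $V_h\subset H^1_0(D)$ be the continuous piecewise linear functions on a simplicial mesh with $J_h$ elements, and let $u_h(y)\in V_h$ be the finite element solution of \eqref{eq:pde}. Assume that we have a symmetric positive definite preconditioner $\mathbf P$ whose inverse can be applied in $O(J_h)$ operations. Let $\kappa$ be the condition number of the mean stiffness matrix preconditioned by $\mathbf P$.

\begin{thm}\label{thm:2N}
In this setting, let $a$ satisfy {\rm(A1)} and {\rm(A2)}, and let $0<\eps<\frac12$. There is a symmetric positive definite parameterized system of order four, with $O(J_h\log^N(1/\eps))$ nonzero entries, with the following property. Its SG discretization, solved by preconditioned conjugate gradients, yields an approximation $\tilde u$ with $\|u_h-\tilde u\|_\varrho\le\eps$ in
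\[
O\big(\sqrt\kappa\,J_h\log^{2N+1}(1/\eps)\big)
\]
operations. The constants do not depend on the mesh, $\kappa$ or $\eps$. The cost of constructing the system is not included.
\end{thm}

\begin{proof}
It suffices to obtain an error $O(\eps)$. The stiffness matrix depends on $a$ only through the element averages $a_T$, which form an admissible family. By Corollary \ref{cor:rep}(b), $1/a_T=\av{1/q}_\pi$ with quartics $q$ whose values lie in a fixed interval $[\alpha,\beta]$.

The functions $1/q$ form an admissible family. So their Legendre projections onto $\cP_n$ are within $\eps$ of them, uniformly on $\Gamma$, for some $n=O(\log(1/\eps))$. Apply Carath\'eodory's theorem to these projections. For each element $T$ we obtain $m\le M_n+1$ quartics $q_j$ and weights $\pi_j>0$, with $\sum_j\pi_j=1$, such that
\[
\tilde a_T:=\Big(\sum_{j=1}^m\frac{\pi_j}{q_j}\Big)^{-1}\qquad\text{satisfies}\qquad\Big|\frac1{\tilde a_T}-\frac1{a_T}\Big|\le2\eps\ \text{ on }\Gamma .
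\]
Hence $|\tilde a_T-a_T|\le2\beta^2\eps$. We suppress the dependence of $m$, $q_j$ and $\pi_j$ on $T$.

On each element introduce unknowns $w_1,\dots,w_{m-1}\in\R^d$, and set $w_0=w_m=0$. For $v\in V_h$, define
\[
e_j=\nabla v|_T+\frac{w_j-w_{j-1}}{\pi_j},\qquad
\mathcal B_y(v,w)=\sum_T|T|\sum_{j=1}^m\pi_jq_j(y)|e_j|^2 .
\]
The new system is the minimization of $\frac12\mathcal B_y(v,w)-\int_Dfv\,dx$. It has order four in $y$, and its matrix has $O(J_hM_n)$ nonzero entries.

As $w$ varies, $(e_j)$ runs over all tuples with $\sum_j\pi_je_j=\nabla v|_T$. By the Cauchy--Schwarz inequality,
\[
\min_w\mathcal B_y(v,w)=\sum_T|T|\,\tilde a_T(y)\,\big|\nabla v|_T\big|^2 .
\]
So the $v$-component of the solution is the finite element solution for the coefficient $\tilde a$. By \eqref{eq:pert}, it is within $O(\eps)$ of $u_h(y)$, uniformly in $y$.

Because $\sum_j(w_j-w_{j-1})=0$, we have
\begin{equation}\label{eq:norm}
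\|(v,w)\|^2:=\sum_T|T|\sum_j\pi_j|e_j|^2=\|v\|_{H^1_0}^2+\sum_T|T|\sum_j\frac{|w_j-w_{j-1}|^2}{\pi_j}.
\end{equation}
The form $\mathcal B_y$ lies between $\alpha$ and $\beta$ times \eqref{eq:norm}. Also $\operatorname{Re}q_j\ge\alpha/2$ on a fixed complex neighborhood of $\Gamma$. On that neighborhood the solution is holomorphic and bounded by $2\|f\|_{H^{-1}}/\alpha$ in the norm \eqref{eq:norm}. By C\'ea's lemma and the decay of its Legendre coefficients, the SG error is $O(\eps)$ for some $p=O(\log(1/\eps))$.

Precondition each stochastic mode by a suitable multiple of $\mathbf P$ on the $v$-block, and by the last term of \eqref{eq:norm} on the $w$-block. The latter is tridiagonal for each element and each component of $w$. The preconditioned SG matrix has condition number $O(\kappa)$, so $O(\sqrt\kappa\log(1/\eps))$ iterations suffice. Since the order is four, each iteration costs $O(J_hM_nM_p)=O(J_h\log^{2N}(1/\eps))$ operations.
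\end{proof}

\begin{rem}
Theorem \ref{thm:2N} lowers the exponent $3N$ of \cite[Theorem 4.10]{DWZ} to $2N$ while keeping the same kind of sparse block solver, and positivity of the system is automatic. Its purpose is to show that a reduction to fixed order is possible with polylogarithmic overhead. We do not claim that it is the fastest method. Outside the sparse block model, the factorization of \cite{CGI} with a tensor quadrature rule uses only $O(p^N)$ finite element products per iteration, for fixed $N$.
\end{rem}

\section{Conclusions}

We have determined the least polynomial order that can replace every uniformly elliptic, entire diffusion coefficient on a cube of parameters, when the solution is measured in $L^2(D)$ and the ellipticity bounds are independent of the tolerance. It is two, except in one space dimension with at least three parameters, where it is four. In this sense the division of \cite{DWZ} into affine, polynomial and transcendental coefficients has only one intrinsic boundary, the one after the affine case. In the energy norm, the growing order used in \cite{DWZ} remains necessary in the worst case if only the coefficient is replaced.

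Two quantitative questions remain open. One is the smallest ellipticity ratio $\beta/\alpha$ that quadratic surrogates need. The other is how fine their spatial oscillations must be for a given tolerance.

\section{Appendix}

\begin{proof}[Proof of \eqref{eq:uni}]
A real root $s_0$ of $\varphi$ satisfies $|s_0|>\frac12$. For $|s|\le\frac12$ and $|s'|\le\frac14$, we therefore have
\[
|s-s_0|\le|s_0|+\tfrac12\le4\big(|s_0|-\tfrac14\big)\le4|s'-s_0| .
\]
We distinguish two cases.
\begin{itemize}
\item If all roots are real, then $\varphi(s)\le64\,\varphi(t)\le4t^{-2}\varphi(t)$ for $|s|\le\frac12$.
\item Otherwise $\varphi(s)=\ell(s)|s-\zeta|^2$, where $\zeta\notin\R$ and $\ell$ is affine and positive on $[-\frac12,\frac12]$. Choose $s'\in\{0,t\}$ to maximize $L=|s'-\zeta|$. Then $L\ge|\zeta|$ and $L\ge t/2$. For $|s|\le\frac12$,
\[
|s-\zeta|\le L+\frac12\le L+\frac Lt\le\frac{5L}{4t},\qquad\ell(s)\le4\ell(s').
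\]
Hence $\varphi(s)\le\frac{25}{4}t^{-2}\varphi(s')$.\qedhere
\end{itemize}
\end{proof}

\end{document}
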